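# Concave penalties can need exponentially more data than the ℓ1-norm in errors-in-variables sparse linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse linear system can be identified from input and output data with errors bounded by $\Delta$ by minimizing a penalty over a polyhedron. Fosson et al. (2021) proposed a concave penalty for this task, as an improvement on the $\ell_1$-norm. We show that concavity limits the noise that the method tolerates. Consider any fixed non-linear concave penalty, an ARX system with $k$ non-zero parameters of order one, regressors of bounded mean square, and independent zero-mean noise. With high probability, every minimizer misses most of the true parameters unless the number of samples is exponential in $\Delta^2k$. For non-negative FIR systems with a biased Gaussian input and a small fixed $\Delta$, this exponent has the right order. On the same systems, the $\ell_1$-norm misclassifies only $O(\Delta^2k)$ parameters from polynomially many samples. We also construct an FIR experiment with vanishing random noise in which the $\ell_1$-norm finds the exact support and one reweighting step loses almost all of it.

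*Keywords:* Errors-in-variables identification, variable selection, concave penalties, lower bounds, reweighting.

## 1. INTRODUCTION

Sparse system identification looks for the few relevant terms in a long list of candidate regressors. When input and output are both measured with errors, the regression matrix is itself uncertain. This is the errors-in-variables (EIV) problem. If the errors are bounded by $\Delta$ and the signs of the parameters are known, the models that fit each equation form a polyhedron, see Cerone (1993). A sparse model is then selected by minimizing a penalty over this set.

The $\ell_1$ penalty is studied in Fosson et al. (2020). Without output noise, it gives the first matrix uncertainty selector of Rosenbaum and Tsybakov (2010). Under conditions on the regressors, their Theorem 1 bounds the error by $O(\Delta\|z\|_1)$ for every admissible noise, where $z$ is the true vector. For $k$ non-zero parameters and regressors of order one, this guarantees variable selection up to $\Delta$ of order $1/k$. Other estimators use the noise covariance instead of a bound, see Belloni et al. (2017); Loh and Wainwright (2017).

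Fosson et al. (2021) minimize a log penalty over the same polyhedron. Their sufficient conditions for variable selection require a relative noise level $O(1/k^2)$. They expect the log penalty to outperform the $\ell_1$-norm, observe fewer false negatives in simulations with $k=10$, and suggest other concave penalties for future work. This expectation has a theoretical basis: without noise, recovery of all $k$-sparse vectors by the $\ell_1$-norm implies their recovery by concave penalties, see Gribonval and Nielsen (2007).

Some advantages of the $\ell_1$-norm are known when the matrix is exact. They concern the constant in the recovery threshold for a fixed sign pattern, see Wang et al. (2011), and the risk under large noise, see Zheng et al. (2017). We are not aware of an earlier result in which the $\ell_1$-norm has an exponential advantage over all other concave penalties.

This paper asks how far the guarantees of the concave approach can be extended. Let $m$ be the number of samples and $n$ the number of candidate parameters. For non-zero parameters in a fixed range, we prove three results.

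1. **A lower bound.** With regressors of bounded mean square and independent zero-mean noise, every fixed non-linear concave penalty needs $m\ge\exp(\Omega(\Delta^2k))$ to find any fixed fraction of the support. With polynomially many samples, its noise tolerance is therefore $O(\sqrt{\log k/k})$.
2. **Tightness, and an exponential gap.** For non-negative FIR systems with a biased Gaussian input and small fixed $\Delta$, this exponent has the right order. In contrast, the $\ell_1$-norm has error $O(\Delta\sqrt k)$ with $O((k\log n)^3)$ samples, provided that $n\le e^k$.
3. **Exact selection, destroyed by reweighting.** In a designed FIR experiment with clipped Gaussian input noise and $\log n/\sqrt k\ll\Delta\ll1/\sqrt{\log n}$, the $\ell_1$-norm finds the exact support. On the same data, every fixed non-linear concave penalty finds only $o(k)$ true parameters. For equally spaced parameter values, so does the reweighting algorithm.

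Section 2 states the problem. Section 3 proves the lower and upper bounds. Section 4 treats the reweighting algorithm and gives the example, and Section 5 concludes.

## 2. PROBLEM STATEMENT

We consider the system and the measurements

$$y_t=\sum_{j=1}^{n_a}a_jy_{t-j}+\sum_{q=1}^{n_b}b_qu_{t-q},\qquad \bar u_t=u_t+\xi_t,\qquad \bar y_t=y_t+\eta_t,$$

where $|\xi_t|,|\eta_t|\le\Delta$ and $\Delta>0$. The noise is called *random* if all the samples $\xi_t,\eta_t$ are independent and have mean zero.

Let $n=n_a+n_b\ge2$. The vector $\bar y\in\mathbb R^m$ collects the measured outputs at $m$ distinct times, and the rows $\bar A_t$ of $\bar A\in\mathbb R^{m\times n}$ collect the corresponding measured regressors. As in Fosson et al. (2021), the signs of the parameters are known and absorbed into the columns of $\bar A$. The true vector $z$ is then non-negative. Its support $S$ has size $k$, and $0<c\le z_i\le d$ on $S$.

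With $r(\theta)=\bar y-\bar A\theta$, the constraint on the models is

$$\|r(\theta)\|_\infty\le\Delta(1+\mathbf 1^\top\theta).\tag{1}$$

It consists of $2m$ affine inequalities. Let $\mathcal D$ be the set of $\theta\in\mathbb R^n_+$ that satisfy (1). We always have $z\in\mathcal D$.

A *penalty* is a concave, non-decreasing function $p:\mathbb R_+\to\mathbb R_+$ with $p(0)=0$ and $p\not\equiv0$. It is subadditive and positive on $(0,\infty)$, and $p(x)/x$ is non-increasing.

**Problem $\mathcal P_p$:**
$$\min_{\theta\in\mathcal D}P(\theta),\qquad P(\theta)=\sum_{i=1}^np(\theta_i).$$

The minimum is attained at a vertex of $\mathcal D$. The choice $p(x)=x$ gives $\mathcal P_1$, and $p(x)=\log(1+x/\epsilon)$ gives the problem $\mathcal P_{\log}$ of Fosson et al. (2021). Fractional powers and the minimax concave penalty of Zhang (2010) are also covered.

We set $\tau=c/2$ and say that $\theta$ *selects* $\widehat S(\theta)=\{i:\theta_i\ge\tau\}$. A problem is *variable selection consistent* (VSC) if all its minimizers select $S$. An index is *misclassified* if it belongs to exactly one of $S$ and $\widehat S(\theta)$. There are at most $\|\theta-z\|_2^2/\tau^2$ such indices.

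We use two standard inequalities, see Boucheron et al. (2013). By Hoeffding's inequality, a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum l_i^2)$. By Gaussian concentration, an $L$-Lipschitz function of a standard Gaussian vector does so with probability at most $\exp(-x^2/(2L^2))$.

## 3. ANALYSIS

### 3.1 A lower bound for every non-linear penalty

The lower bound needs two conditions on the data. For some $U\ge\Delta$,

$$\|r(z)\|_\infty\le\frac\Delta2(1+\|z\|_1),\tag{2}$$

$$\frac1k\sum_{i\in S}\bar A_{ti}^2\le U^2\quad\text{for every row }t.\tag{3}$$

Condition (3) fixes the scale of the signals. Condition (2) says that the noise uses at most half of its worst-case allowance. We have
$$r_t(z)=\eta_t-\sum_ja_j\eta_{t-j}-\sum_qb_q\xi_{t-q},$$
and $1+\|z\|_2^2\le\max\{1,d\}(1+\|z\|_1)$. For random noise and any input, Hoeffding's inequality therefore gives (2) with probability at least

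$$1-2m\exp\left(-\frac{ck}{8\max\{1,d\}}\right).\tag{4}$$

Condition (2) also holds when the noise happens to be zero. Hence the next result limits worst-case guarantees as well.

**Proposition 1.** Let $p$ be a non-linear penalty and let $\beta\in(0,1)$. There is $\kappa>0$, depending only on $p,c,d,\beta$, with the following property. If (2) and (3) hold and
$$\log(4m)\le\kappa\,k\Delta^2/U^2,$$
then every minimizer of $\mathcal P_p$ selects at most $\beta k$ elements of $S$. For $\mathcal P_{\log}$, one value of $\kappa$ works for all $\epsilon\in(0,\tau]$.

**Proof.** Let $\alpha=\lim_{x\to\infty}p(x)/x$ and $p_0(x)=p(x)-\alpha x$. The function $p_0$ is concave and non-negative, hence non-decreasing. Moreover, $p_0(x)/x\to0$ as $x\to\infty$, and $p_0(\tau)>0$ because $p$ is not linear.

Let $\hat\theta$ be a minimizer. For $\mu,\rho\in(0,1]$ and $L\ge d$, to be chosen below, define
$$v=(1-\mu)\hat\theta+\mu z,\qquad J=\{i\in S:v_i\le L\}.$$
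By (2), each inequality in (1) holds at $v$ with slack at least $\mu\Delta ck/2$.

We spend this slack on a random sparsification. Independently for $i\in J$, let $v_i'=v_i/\rho$ with probability $\rho$, and $v_i'=0$ otherwise. Outside $J$, let $v_i'=v_i$. Then $\mathbb Ev'=v$. Put
$$\omega=\sqrt{k\log(4m)/2}\le k\sqrt\kappa\,\Delta/U\le k\sqrt\kappa .$$

By (3), the normal vectors $\pm\bar A_t-\Delta\mathbf 1$ have norm at most $2U\sqrt k$ on $S$. By Hoeffding's inequality, a given slack decreases by more than $2UL\omega/\rho$ with probability at most $1/(4m)$. Likewise, $P(v')$ exceeds its mean by more than $p(L/\rho)\omega$ with probability at most $1/(4m)$. Some realization avoids all these $2m+1$ events.

If $4L\sqrt\kappa\le\mu c\rho$, this realization belongs to $\mathcal D$. Consequently,

$$P(\hat\theta)\le\alpha\|v\|_1+\sum_{i\notin J}p_0(v_i)+k\psi,\qquad \psi=\rho\,p_0(L/\rho)+\sqrt\kappa\,p(L/\rho).\tag{5}$$

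Given $L$ and $\mu$, we can make $\psi$ arbitrarily small, and meet the condition on $\kappa$, by choosing first $\rho$ and then $\kappa$ small enough.

*Case $\alpha=0$.* Take $\mu=1$ and $L=d$, so that $v=z$ and $J=S$. Then (5) gives $|\widehat S(\hat\theta)|\,p(\tau)\le k\psi$, and we choose $\psi\le\beta p(\tau)$. For the log penalty with $\epsilon\le\tau$,

$$p(x)/p(\tau)\le1+\log_2(x/\tau)\qquad(x\ge\tau),\tag{6}$$

so this choice can be made independently of $\epsilon$.

*Case $\alpha>0$.* We have $\alpha\|\hat\theta\|_1\le P(z)\le kp(d)$. For $i\notin J$, either $z_i=0$ or $v_i>L\ge z_i$, and in both cases $v_i\le\hat\theta_i$. Thus $|S\setminus J|\le kp(d)/(\alpha L)$, which is at most $\beta k/2$ for large $L$.

Since $\|v\|_1\le\|\hat\theta\|_1+\mu kd$, inequality (5) gives
$$\sum_{i\in J}p_0(\hat\theta_i)\le k(\alpha\mu d+\psi).$$
Choose $\mu$ and then $\psi$ so that the right side is at most $\beta kp_0(\tau)/2$. Then $\hat\theta$ selects at most $\beta k/2$ elements of $J$. ∎

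*Remark 1.* For $\mathcal P_{\log}$ there is an explicit form of the bound. Suppose that (2) holds and that $|\bar A_{ti}|\le U$ for all $t$ and all $i\in S$. Let $N=\lfloor8(U/\Delta)^2\log(2m)\rfloor+1$. Following Maurey's empirical method, see Pisier (1981), average $N$ independent vectors, each equal to $\|z\|_1e_i$ with probability $z_i/\|z\|_1$.

By Hoeffding's inequality, some such average $\theta$ has $\|\bar A(\theta-z)\|_\infty\le\Delta\|z\|_1/2$. It has the same $\ell_1$-norm as $z$, so it lies in $\mathcal D$. By (6), for $\epsilon\le\tau$ every minimizer selects at most $N\log_2(2kd/\tau)$ parameters. At a fixed relative noise level and with polynomially many samples, this is $O(\log^2k)$ out of $k$.

### 3.2 Tightness, and comparison with the $\ell_1$-norm

Sparsification at constant total mass gains nothing for the $\ell_1$-norm. We now show that the $\ell_1$-norm does escape the lower bound. We use an input with non-zero mean. Such regressors measure the $\ell_1$-norm of a non-negative vector, a fact exploited for exact matrices by Kueng and Jung (2018) and Shadmi et al. (2019).

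**Experiment $\mathcal E$.** Let $n_a=0$ and $b=z$. The input is $u_t=1+g_t$, where the $g_t$ are independent standard Gaussian variables. The noise is random and independent of $g$, and $\Delta\le1$. The $m$ sampling times are any fixed distinct times, for example consecutive ones.

With $G_{tq}=g_{t-q}$, $\Xi_{tq}=\xi_{t-q}$ and $V=G+\Xi$, we have
$$\bar A=\mathbf 1\mathbf 1^\top+V,\qquad\bar y=\|z\|_1\mathbf 1+Gz+\eta.$$
Let $\Lambda=\sqrt{\log m}/10$.

**Lemma 1.** There is an absolute constant $K_0$ such that, if

$$m\ge K_0(k\log 2n)^3,\tag{7}$$

then, with probability at least $1-1/m$,
$$\max_t(Vh)_t\ge\Lambda\|h\|_2\quad\text{for all }h\text{ with }\|h\|_1\le3\sqrt k\,\|h\|_2.$$

**Proof.** Put $R=3\sqrt k$, $\delta=m^{-1/20}$ and $N=\lceil160R^2/\delta^2\rceil$. It suffices to show that
$$F(h)=\frac1m\sum_t\big((Vh)_t-\Lambda\big)_+$$
is positive whenever $\|h\|_2=1$ and $\|h\|_1\le R$.

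Except with probability $3n\exp(-m/(2R^2))$, each column of $\Xi$ has average at most $1/R$ in absolute value, and each column of $V$ has norm at most $3\sqrt m$.

Let $\mathcal H$ be the set of averages $h'$ of $N$ vectors from $\{0,\pm Re_1,\dots,\pm Re_n\}$ that satisfy $\|h'\|_2\ge1/2$. Fix $h'\in\mathcal H$, and condition on a noise sequence with the above column averages. The entries of $\Xi h'$ then have average at least $-1$. By Jensen's inequality,
$$\mathbb E_gF(h')\ge\mathbb E\big(\|h'\|_2\,g_0-1-\Lambda\big)_+\ge\Pr(g_0\ge2\Lambda+4)\ge\delta .$$
The last step holds for large $K_0$, because the probability is $m^{-1/50+o(1)}$.

Each column of $G$ consists of distinct samples, so $\|Gh'\|_2\le\|h'\|_1\|g\|_2$. Thus $F(h')$ is $(R/\sqrt m)$-Lipschitz in $g$. By Gaussian concentration and a union bound, $F>\delta/2$ on all of $\mathcal H$, except with probability
$$(2n+1)^Ne^{-\delta^2m/(8R^2)}\le\exp\Big(1441\,km^{0.1}\log(2n+1)-\frac{m^{0.9}}{72k}\Big).$$
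Under (7) with $K_0$ large, the two exceptional probabilities sum to at most $1/m$.

Finally, let $\|h\|_2=1$ and $\|h\|_1\le R$. Average $N$ independent vectors, each equal to $R\,\mathrm{sign}(h_q)e_q$ with probability $|h_q|/R$ and to zero otherwise. The average $h'$ has mean $h$, and
$$\mathbb E\Big[\|h-h'\|_2^2+\tfrac1m\|V(h-h')\|_2^2\Big]\le10R^2/N\le\delta^2/16 .$$
A realization that satisfies this bound lies in $\mathcal H$, and gives $F(h)\ge F(h')-\delta/4>0$. ∎

For later use, we relax some sign constraints. For $T\supseteq S$ with $|T|\le k+1$, let $\mathcal Q_T$ be the problem of minimizing $\mathbf 1^\top\theta$ subject to (1) and to $\theta_i\ge0$ for $i\notin T$.

**Proposition 2.** Consider Experiment $\mathcal E$, and assume (7).

(a) Suppose that
$$\log m\le c^2k/(16d^2).\tag{8}$$
With probability at least $1-5/m$, the problem $\mathcal P_1$ and all the problems $\mathcal Q_T$ have minimizers, and every such minimizer satisfies
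$$\|\hat\theta-z\|_2\le D:=81\Delta(1+\|z\|_2).$$

(b) Suppose instead that $\log m\ge1600\Delta^2k$. With probability at least $1-1/m$, for every penalty $p$, every minimizer of $\mathcal P_p$ satisfies
$$\|\hat\theta-z\|_2\le40\Delta(1+\|z\|_1)/\sqrt{\log m}.$$

**Proof.** (a) Let $W=2\|z\|_2\sqrt{\log m}$. With probability at least $1-5/m$, the conclusion of Lemma 1 holds, $\|Gz\|_\infty\le W$, and $\|\Xi z\|_\infty\le\Delta W$. By (8), $2W\le\|z\|_1$. Define
$$\gamma=\frac{\Delta}{1+\Delta}\Big(1-\frac{2W}{\|z\|_1}\Big)\in[0,\Delta],\qquad\theta^0=(1-\gamma)z .$$
Then $r(\theta^0)=\gamma\|z\|_1\mathbf 1+f$, where $f=\gamma Gz+\eta-(1-\gamma)\Xi z$. We have
$$\|f\|_\infty\le\Delta(2W+1),\qquad\Delta(1+\mathbf 1^\top\theta^0)=\gamma\|z\|_1+\Delta(2W+1).\tag{9}$$
Hence $\theta^0\in\mathcal D$.

Let $\theta$ be feasible for some $\mathcal Q_T$, with $\mathbf 1^\top\theta\le\mathbf 1^\top\theta^0$, and put $h=\theta^0-\theta$. Then $\mathbf 1^\top h\ge0$, and $h_i\le0$ outside $T$. It follows that $\|h\|_1\le2\|h_T\|_1\le3\sqrt k\|h\|_2$. Moreover,
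$$r(\theta)=r(\theta^0)+(\mathbf 1^\top h)\mathbf 1+Vh,$$
and every entry of $r(\theta)$ is at most $\Delta(1+\mathbf 1^\top\theta^0)$. By (9), $\max_t(Vh)_t\le2\Delta(2W+1)$.

Lemma 1 now gives $\|h\|_2\le80\Delta\|z\|_2+20\Delta$, and so $\|\theta-z\|_2\le D$. For each of the problems, the feasible points that cost no more than $\theta^0$ thus form a non-empty compact set within distance $D$ of $z$.

(b) Put $h=z-\hat\theta$. We first use the comparison argument of Gribonval and Nielsen (2007). Optimality and subadditivity give $\sum_{S^c}p(|h_i|)\le\sum_Sp(|h_i|)$. Let $H$ index the $k$ largest values $|h_i|$, and let $x$ be the smallest of them. If $x>0$, then
$$\frac{p(x)}x\|h_{H^c}\|_1\le\sum_{H^c}p(|h_i|)\le\sum_Hp(|h_i|)\le\frac{p(x)}x\|h_H\|_1 .$$
Thus $\|h\|_1\le2\sqrt k\|h\|_2$, and this also holds if $x=0$.

Apply Lemma 1 to whichever of $\pm h$ has a non-negative sum. Since $z$ and $\hat\theta$ both satisfy (1),
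$$\Lambda\|h\|_2\le\|\bar Ah\|_\infty\le\Delta\big(2+2\|z\|_1+2\sqrt k\|h\|_2\big).$$
The assumption says that $\Lambda\ge4\Delta\sqrt k$, and the bound follows. ∎

**Corollary 1.** Fix $c,d$, a number $\beta\in(0,1/2)$ and a non-linear penalty $p$. Consider Experiment $\mathcal E$ with a sufficiently small fixed $\Delta$, with $k\to\infty$ and $n\le e^k$. Let $m^*$ be the least $m$ for which, with probability at least $1/2$, every minimizer misclassifies at most $\beta k$ indices. Then
$$m^*(\mathcal P_1)=O\big((k\log n)^3\big),\qquad m^*(\mathcal P_p)=\exp\big(\Theta(\Delta^2k)\big).$$
The implied constants do not depend on $\Delta$.

**Proof.** For $m=\lceil K_0(k\log2n)^3\rceil$ and large $k$, condition (8) holds. By Proposition 2(a), $\mathcal P_1$ misclassifies $O(\Delta^2k)$ indices.

For $m=\lceil\exp(K\Delta^2k)\rceil$ with $K\ge1600$ and large $k$, condition (7) holds. By Proposition 2(b), $\mathcal P_p$ misclassifies $O(k/K)$ indices, which is at most $\beta k$ for large $K$.

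For the lower bound, Gaussian concentration gives (3) with $U=4$, except with probability $me^{-k/2}$. Suppose that $\log(4m)$ is at most a small enough multiple of $\Delta^2k$. By (4) and Proposition 1, every minimizer of $\mathcal P_p$ then misses at least half of $S$, with probability tending to one. ∎

### 3.3 Exact variable selection by the $\ell_1$-norm

The bound $D$ guarantees exact selection only for $\Delta$ of order $1/\sqrt k$ or less. To pass the barrier of Proposition 1, we show that the error is spread over the coordinates. Rotation invariance is a known tool for this purpose in unconstrained Gaussian regression, see El Karoui et al. (2013). Here the sign constraints break the symmetry, and the problems $\mathcal Q_T$ restore enough of it.

We call the input noise *clipped Gaussian with parameter $\sigma$* if it is obtained by clipping independent $\mathcal N(0,\sigma^2)$ variables to $[-\Delta,\Delta]$.

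**Proposition 3.** Consider Experiment $\mathcal E$ with sampling times $n,2n,\dots,mn$, and assume (7) and (8). Let the input noise be clipped Gaussian with $\sigma\le\Delta/(2\sqrt{\log(mn)})$. There is $K_1$, depending only on $c,d$, with the following property. If $K_1\Delta\sqrt{\log n}<\tau$, then with probability at least $1-6/m-2/n$ the problem $\mathcal P_1$ has a unique minimizer $\hat\theta$, and
$$\|\hat\theta-z\|_\infty\le K_1\Delta\sqrt{\log n}.$$
In particular, $\mathcal P_1$ is VSC.

**Proof.** The rows use disjoint input samples. We define the data and the problems $\mathcal Q_T$ with the unclipped noise matrix $Z$ in place of $\Xi$, so that $V=G+Z$. Clipping occurs with probability at most $2/(mn)\le1/m$. Hence, on an event $\Omega$ of probability at least $1-6/m$, the data are unchanged and the conclusion of Proposition 2(a) holds.

*Uniqueness.* On $\Omega$, every minimizer of $\mathcal Q_T$ satisfies $\mathbf 1^\top\theta\ge ck-\sqrt{k+1}\,D$. This is positive if $K_1$ is large enough. Thus at most one inequality per row is active.

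Suppose that there are two minimizers. The normals of the constraints active at their midpoint are orthogonal to their difference. By optimality, the span of these normals contains $\mathbf 1$. Hence $\mathbf 1$ lies in the span of at most $n-1$ vectors, which are coordinate vectors or vectors $\bar A_t\pm\Delta\mathbf 1$ with distinct $t$. This event has probability zero, since the rows are independent and have densities. Almost surely on $\Omega$, each $\mathcal Q_T$ therefore has a unique minimizer $\theta^{(T)}$.

*Symmetry.* Let $\phi=\sigma^2/(1+\sigma^2)\le\Delta$. The Gaussian matrices $V$ and $Z'=Z-\phi V$ are uncorrelated, hence independent. In the variable $w=\theta-(1-\phi)z$,
$$r(\theta)=(\phi\|z\|_1-\mathbf 1^\top w)\mathbf 1-Vw+(\eta-Z'z).$$
The cost and the right side of (1) depend on $w$ only through $\mathbf 1^\top w$. The sign constraints are $w_i\ge0$ for $i\notin T$.

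Let $O$ be an orthogonal matrix that fixes $\mathbf 1$ and every $e_i$ with $i\notin T$. Replacing $V$ by $VO^\top$ preserves the joint law of $(V,Z',\eta)$, and maps the minimizers $w$ to $Ow$.

Let $w^{(T)}$ be the minimizer in the variable $w$ if it exists, is unique and has norm at most $2D$. Otherwise let $w^{(T)}=0$. The law of $w^{(T)}$ is invariant under every such $O$. Almost surely on $\Omega$, we have $w^{(T)}=\theta^{(T)}-(1-\phi)z$.

On $T$, write $w^{(T)}$ as a constant vector plus a vector with zero sum. The entries of the first part are at most $2D/\sqrt k$ in absolute value. The second part has norm at most $2D$, and its law is rotation invariant in a space of dimension at least $k-1$. For a uniform unit vector in dimension $N$, the component along a fixed direction exceeds $x$ in absolute value with probability at most $2e^{-Nx^2/2}$, see (Ball, 1997, Lemma 2.2). Hence, for each $i\in T$,

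$$|w_i^{(T)}|\le\frac{2D(1+2\sqrt{\log n})}{\sqrt{k-1}}\tag{10}$$

except with probability $2/n^2$. Note that (8) forces $k\ge16$.

*Conclusion.* Apply (10) with $T=S$ to each $i\in S$, and with $T=S\cup\{i\}$ to each $i\notin S$. These $n$ bounds hold together except with probability $2/n$.

For $i\notin S$, either $\theta_i^{(S)}=0$ or its sign constraint is inactive. In the second case, convexity shows that $\theta^{(S)}$ also minimizes $\mathcal Q_{S\cup\{i\}}$, and so it equals $\theta^{(S\cup\{i\})}$. Thus the bound (10) holds for every coordinate of $w^{(S)}$.

Since $D\le81(1+d)\Delta\sqrt k$ and $\phi\le\Delta$, we obtain $\|\theta^{(S)}-z\|_\infty\le K_1\Delta\sqrt{\log n}<\tau$. In particular, $\theta^{(S)}$ is non-negative, so it is the unique minimizer of $\mathcal P_1$. ∎

*Remark 2.* The condition on $\sigma$ does not make $\Delta$ a loose bound. At the largest allowed $\sigma$, the largest of the $mn$ input noise samples is asymptotic to $\Delta/\sqrt2$.

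## 4. ALGORITHMS AND A SEPARATING EXAMPLE

### 4.1 Reweighting algorithm

Proposition 1 concerns global minimizers. Fosson et al. (2021) implement $\mathcal P_{\log}$ with the reweighting method of Candès et al. (2008). Its first iterate $\theta(1)$ solves $\mathcal P_1$, and
$$\theta(j+1)\in\arg\min_{\theta\in\mathcal D}\sum_{i=1}^n\frac{\theta_i}{\theta_i(j)+\epsilon}.$$
Each step minimizes a tangent upper bound of the log cost, so that cost never increases. One might hope that a correct first iterate protects the method from the bad global minimizers. The next example shows that it does not.

### 4.2 An example on a single time window

We now use consecutive samples and parameters of both signs. Let $n_a=0$ and $b_q=s_qz_q$, where $s_1,\dots,s_n$ are independent uniform signs. They are known, and they carry no information on $S$. Extend $s$ periodically with period $n$, and set
$$u_t=s_{-t}(1+g_t),\qquad\xi_t=s_{-t}\tilde\xi_t .$$
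Thus the input is a periodic sign pattern plus white Gaussian noise.

The output is observed at $t=1,\dots,m$, where $m=Mn$ and $M=\lceil K_0(k\log2n)^3\rceil$. The sequence $\tilde\xi$ is clipped Gaussian with $\sigma\le\Delta/(2\sqrt{\log m})$, and by symmetry so is $\xi$. The output noise is random, and $s,g,\tilde\xi,\eta$ are independent.

**Proposition 4.** In this experiment, fix $c<d$ and let $k\to\infty$ with
$$\frac{\Delta\sqrt k}{\log n}\to\infty,\qquad\Delta\sqrt{\log n}\to0 .$$
Each of the following holds with probability tending to one.

(a) $\mathcal P_1$ has a unique minimizer and is VSC.

(b) For any fixed non-linear penalty $p$, every minimizer of $\mathcal P_p$ selects $o(k)$ elements of $S$.

(c) Suppose that the non-zero entries of $z$ are the $k$ equally spaced points from $c$ to $d$, in any order. For any fixed $\epsilon>0$, the iterates $\theta(j)$ select $o(k)$ indices, uniformly in $j\ge2$.

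For example, the assumptions hold with $n=k^2$ and $\Delta=1/\log k$.

**Proof.** We have $\log m=O(\log n)=o(\Delta\sqrt k)$. After the signs are absorbed into the columns,
$$r_t(\theta)=\eta_t+\sum_{q=1}^ns_qs_{q-t}\,\chi_{tq},\qquad\chi_{tq}=(1+g_{t-q})(z_q-\theta_q)-\tilde\xi_{t-q}\theta_q .$$
Call row $t$ *aligned* if $n$ divides $t$. In that case all the products $s_qs_{q-t}$ equal one. The $M$ aligned rows form the experiment of Proposition 3, and they do not depend on $s$.

In any other row, the pairs $\{q,q-t\}$ modulo $n$ are the edges of disjoint cycles of length at least two. They split into three groups of pairwise disjoint pairs. Within each group, the products $s_qs_{q-t}$ are independent uniform signs.

Let $\theta$ depend only on $(g,\tilde\xi,\eta)$. By Hoeffding's inequality, the sum over each group is at most $2\sqrt{\log m}\,\|\chi_t\|_2$ in absolute value, except with probability $2/m^2$. The Gaussian samples involved are all $O(\sqrt{\log m})$ with probability tending to one. With probability tending to one, all non-aligned rows therefore satisfy

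$$|r_t(\theta)|\le\Delta+O(\log m)\big(\|z-\theta\|_2+\Delta\|\theta\|_2\big).\tag{11}$$

(a) Let $\hat\theta$ solve $\mathcal P_1$ with the aligned rows only. By Propositions 2(a) and 3, it is unique, $\|\hat\theta-z\|_2=O(\Delta\sqrt k)$, and
$$\|\hat\theta-z\|_\infty\le\delta:=K_1\Delta\sqrt{\log n}\to0 .$$
At $\hat\theta$, the right side of (11) is $o(\Delta k)$, while $\|\hat\theta\|_1\ge\tau k$. So $\hat\theta$ satisfies the remaining constraints too, and it is the unique minimizer of the full problem.

(b) As in Corollary 1, conditions (2) and (3) hold with $U=4$, with probability tending to one. Since $\log(4m)=o(\Delta^2k)$, Proposition 1 applies for each fixed $\beta$ once $k$ is large.

(c) Choose an integer $N=o(k)$ with $N\Delta^2/\log^2m\to\infty$. Let $H$ index the $N$ largest entries of $z$. Let $\theta^*$ equal $\|z\|_1/N$ on $H$ and zero elsewhere. Both $\|\theta^*\|_2$ and $\|z\|_2$ are $o(\Delta k/\log m)$.

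For $\theta^*$, the bound (11) also holds on the aligned rows. Indeed, $\mathbf 1^\top(z-\theta^*)=0$, and the two remaining sums are bounded by the Gaussian and Hoeffding inequalities. Hence $\|r(\theta^*)\|_\infty=o(\Delta k)$, and $\theta^*\in\mathcal D$.

The weights $\lambda_i=1/(\hat\theta_i+\epsilon)$ are all at least $\lambda_*=1/(d+\delta+\epsilon)$. On $H$ we have $z_i=d-o(1)$, so $\lambda_i=\lambda_*+o(1)$ there. Comparing $\theta(2)$ with $\theta^*$ gives
$$\sum_i\lambda_i\theta_i(2)\le\lambda_*\|z\|_1+o(k).$$
In particular, $\|\theta(2)\|_1\le2dk$ for large $k$. Since $\hat\theta$ minimizes the $\ell_1$-norm on $\mathcal D$, we also have $\|\theta(2)\|_1\ge\|\hat\theta\|_1\ge\|z\|_1-k\delta$. Therefore

$$\sum_i(\lambda_i-\lambda_*)\,\theta_i(2)=o(k).\tag{12}$$

Fix $\beta\in(0,1)$, and let $B$ index the $\lceil\beta k\rceil$ largest entries of $z$. Outside $B$ we have $z_i\le d-\beta(d-c)$, so $\lambda_i-\lambda_*$ is bounded below by a positive constant for large $k$. By (12), the entries of $\theta(2)$ outside $B$ sum to $o(k)$.

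Let $p$ be the log penalty. Using $p(x)\le x/\epsilon$ outside $B$ and Jensen's inequality on $B$, we get
$$P(\theta(2))\le o(k)+|B|\,p(2dk/|B|)=k\big(\beta\,p(2d/\beta)+o(1)\big).$$
Since $\beta$ is arbitrary and $\beta\,p(2d/\beta)\to0$ as $\beta\to0$, it follows that $P(\theta(2))=o(k)$. For every $j\ge2$, we conclude that
$$|\widehat S(\theta(j))|\le\frac{P(\theta(j))}{p(\tau)}\le\frac{P(\theta(2))}{p(\tau)}=o(k).\qquad∎$$

## 5. CONCLUSION

The EIV constraint allows a residual of order $\Delta k$, while random noise typically produces one of order $\Delta\sqrt k$. Once $\Delta^2k$ is large compared with $U^2\log m$, every fixed non-linear concave penalty uses the difference to merge true parameters into a few large ones. The $\ell_1$-norm gains nothing from such merging, and in the FIR experiments above it keeps working far beyond this threshold.

These results concern large $k$, and the constants are not optimized. They do not conflict with the small-noise conditions or the $k=10$ simulations of Fosson et al. (2021). The lower bound applies to the polyhedron $\mathcal D$ as posed there, and estimators that use additional constraints are not covered. Our guarantees for the $\ell_1$-norm rely on FIR models, designed inputs and random noise. We leave open whether exact selection at nearly constant noise is possible with a consecutive window shorter than $n$.
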